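\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb R}\newcommand{\ZZ}{\mathbb Z}\newcommand{\EE}{\mathbb E}
\newcommand{\tp}{{\sf T}}\newcommand{\cD}{\mathcal D}
\newcommand{\A}{\mathbf A}\newcommand{\C}{\mathbf C}\newcommand{\E}{\mathbf E}
\newcommand{\G}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\I}{\mathbf I}
\newcommand{\K}{\mathbf K}\newcommand{\M}{\mathbf M}\newcommand{\bP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}\newcommand{\R}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\T}{\mathbf T}\newcommand{\U}{\mathbf U}\newcommand{\V}{\mathbf V}
\newcommand{\W}{\mathbf W}\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}\newcommand{\be}{\mathbf e}\newcommand{\f}{\mathbf f}
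\newcommand{\bs}{\mathbf s}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\bSigma}{\boldsymbol\Sigma}\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bGamma}{\boldsymbol\Gamma}\newcommand{\bDelta}{\boldsymbol\Delta}
\newcommand{\bbeta}{\boldsymbol\beta}\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bth}{\tilde{\boldsymbol\theta}}
\newcommand{\Etr}{E_{\rm train}}\newcommand{\Ete}{E_{\rm test}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{A Phase-Space Analysis of Random Fourier Features:\\ Exact Asymptotics in Fixed Dimension, a Min-Cut Law for the Interpolation Threshold, and an Extended Double Descent Peak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact asymptotics of random Fourier feature (RFF) regression in fixed dimension, when the number of frequencies $N$ is proportional to the sample size $n$ and the bandwidth is comparable to the spacing of the data. Data and frequencies are i.i.d.\ with arbitrary bounded densities. Quadratic forms in the features do not concentrate in this regime, so the Mar\v{c}enko--Pastur method does not apply. We obtain instead a fixed-point equation on phase space that couples two kriging problems on Poisson points. It gives the limiting spectrum and the training and test errors. We then prove an explicit min-cut formula for the numerical rank of the Gram matrix. It shows that the transition at $2N=n$, known from high dimension, occurs if and only if the two densities satisfy a Gale--Ryser condition. Otherwise the transition splits in two. For noisy labels and a Lipschitz data density, the test error at vanishing ridge then diverges at \emph{every} ratio $N/n$ between the two thresholds.
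\end{abstract}

\tableofcontents

\section{Introduction}

Random Fourier features \cite{RR} replace a translation-invariant kernel by $N$ random frequencies, each contributing a cosine and a sine. For data $\X=[x_1,\dots,x_n]\in\RR^{p\times n}$ and frequencies stored in the rows of $\W\in\RR^{N\times p}$, one regresses on
\[
\bSigma_\X^\tp=[\cos(\W\X)^\tp,\ \sin(\W\X)^\tp]\in\RR^{n\times 2N}.
\]
The method saves computation only if $N$ is at most of order $n$, and it can then behave quite differently from kernel regression. Liao, Couillet and Mahoney \cite{LCM} computed the difference when $n,p,N$ are proportional and $\|\X\|$ is bounded. The cosine and sine parts of the kernel are each divided by a scalar. As the ridge penalty vanishes, a single transition appears at $2N=n$, with a peak in the test error, and its location does not depend on the data.

Many uses of RFFs are low-dimensional, including spatial Gaussian processes \cite{LG} and coordinate networks \cite{Tancik}. This article asks what the exact asymptotics, the transition and the peak become for fixed $p$. The question is meaningful at one bandwidth scale. If the bandwidth is much larger than the spacing of the data, the Gram matrix has $o(n)$ significant eigenvalues. If it is much smaller, a test point has no training point within range. We therefore keep the kernel fixed and spread the data over a region of volume of order $n$. Equivalently, the data distribution is fixed and the bandwidth is $n^{-1/p}$.

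The usual random matrix argument fails at its first step in this regime. A typical data point has a random, bounded number of strongly correlated neighbors, and so does a typical frequency. Leave-one-out quadratic forms therefore remain random, whether one removes a row or a column.

\subsection{Warm-up: Counting Cells in Phase Space}\label{sec:warm}

Write $e(t)=e^{2\pi\mathrm it}$, $L=n^{1/p}$, $x_j=Lu_j$, and let the rows of $\W$ be $2\pi\omega_1,\dots,2\pi\omega_N$. With $\omega_{N+i}=-\omega_i$,
\begin{equation}\label{eq:Phi}
\frac1n\bSigma_\X^\tp\bSigma_\X=\frac12\bPhi\bPhi^*,\qquad \bPhi_{ji}=n^{-1/2}e(L\,u_j\cdot\omega_i),\quad j\le n,\ i\le 2N .
\end{equation}
Take two cubes $A,B\subset\RR^p$. Functions with spectrum in $B$, restricted to $LA$, span about $n|A||B|$ dimensions \cite{Landau}. The block of $\bPhi$ with $u_j\in A$ and $\omega_i\in B$ has at most this numerical rank, however many rows and columns it has. Hence the numerical rank of $\bPhi$ is at most about
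\[
\#\{j:u_j\notin A\}+\#\{i:\omega_i\notin B\}+n|A||B|,
\]
which can be far below $\min(n,2N)$. We shall prove that this obstruction, taken over all sets $A$ and $B$, is the only one.

\subsection{Our Main Contributions}

The results hold for every fixed $p$ and all bounded densities of data and frequencies.
\begin{enumerate}
\item We construct an asymptotic equivalent for the resolvent of the Gram matrix (Theorem~\ref{th:Q}). Its columns are those of kernel resolvents, with an effective spectral density $b(u,\cdot)$ at each location $u$. The function $b$ solves a contractive fixed-point equation.
\item We deduce the limits of the training and test errors for stationary random targets, at every ridge penalty $\lambda>0$ (Theorem~\ref{th:err}).
\item We prove a min-cut formula for the numerical rank (Theorem~\ref{th:rank}). It gives explicit thresholds $\kappa_-\le1/2\le\kappa_+$ for $N/n$, and a necessary and sufficient condition for them to coincide.
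\item We show that, for noisy labels and a Lipschitz data density, the test error at vanishing ridge diverges on the whole interval $(\kappa_-,\kappa_+)$ (Theorem~\ref{th:peak}). In an example with planar Gaussian data and the Gaussian kernel, this covers $0.71\le 2N/n\le4.15$.
\end{enumerate}

\subsection{Related Work}

\paragraph{Random features.}
The bounds of \cite{Avron,Rudi} identify widths at which random features are as good as the kernel up to constants. Exact asymptotics are known in proportional \cite{LLC,LCM,MM} and polynomial \cite{HLM} high-dimensional regimes. The dimension-free equivalents of \cite{DLM} and the local laws of \cite{FMPW} assume that quadratic forms concentrate. The failure of Gaussian equivalence studied in \cite{Wen} is high-dimensional and concerns non-quadratic losses. The equation of \cite{Niu} lets the correction depend on the sampled feature, but requires a number of samples exceeding the effective dimension by a logarithmic factor. None of these results covers the regime studied here.

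\paragraph{Random Fourier matrices.}
Independent diagonal matrices with i.i.d.\ entries become asymptotically free when one is conjugated by the discrete Fourier transform \cite{TCSV,Farrell,AF}. This determines the double descent curve of random submatrices of that transform \cite{BHX,XSZ}. These are the closest exact results, and Lemma~\ref{lem:words} below is a block version of their mechanism. They place points and frequencies uniformly on dual grids, so there is no local geometry and a scalar equation suffices. For Vandermonde matrices, where one side is a grid, limit laws are known through their moments \cite{RD,TW}. For the matrix $\bPhi$ with $p=1$ and uniform densities, \cite{DLP} estimate the number of significant singular values and \cite{BK} compare them with those of the continuous operator. We know of no earlier determination of its limiting spectrum or exact numerical rank at the present scale.

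\paragraph{Tools.}
Our fixed point has the form of operator-valued subordination \cite{BMS}. The expansion in centered resolvents used to prove it adapts an idea of Haagerup and Lehner \cite{Haagerup,Lehner}. The self-adjointness argument in Lemma~\ref{lem:local} is the one used for unimodular graphs \cite{BSV}. The cut condition is the continuous Gale--Ryser condition \cite{Lorentz,Gale}. Matchings also locate the peaks for Gaussian designs with zeros in their variance profile \cite{HYLA}. By contrast, all entries of $\bPhi$ have the same modulus, and our constraint comes from the uncertainty principle.

\subsection{Organization of the Paper}

Points of $\RR^p$ are set in ordinary type, and other vectors and matrices in boldface. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. For a set $A$ and a density $\rho$, we write $|A|$ for the volume and $\rho(A)=\int_A\rho$. Constants $C$ do not depend on $n$.

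Section~\ref{sec:main} treats a fixed penalty, and Section~\ref{sec:phase} a vanishing one. Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Main Technical Results}\label{sec:main}

\begin{Assumption}\label{ass:design}
The dimension $p$ is fixed and $N/n\to\kappa\in(0,\infty)$. The $u_j$ are i.i.d.\ with a bounded density $\rho$. Independently, $\omega_1,\dots,\omega_N$ are i.i.d.\ with a bounded even density $\nu$.
\end{Assumption}

Evenness is no restriction, since \eqref{eq:Phi} does not depend on the signs of the frequencies. The Gaussian kernel $e^{-\|x\|^2/2}$ has $\nu(\omega)=(2\pi)^{p/2}e^{-2\pi^2\|\omega\|^2}$. We put $\eta=2\kappa\nu$ and, for $\lambda>0$,
\[
\Q=\Big(\frac1n\bSigma_\X^\tp\bSigma_\X+\lambda\I_n\Big)^{-1},\qquad \bbeta=\frac1n\bSigma_\X\Q\y .
\]

\subsection{Asymptotic Deterministic Equivalent}

For nonnegative $b\in L^1\cap L^2(\RR^p)$, let $k_b(x)=\int b(\omega)e(\omega\cdot x)\,d\omega$ and $\K_b=\{k_b(x_j-x_l)\}_{j,l}$. The building block of the answer is kernel ridge regression, or kriging, on Poisson points. Let $\Pi$ be a Poisson process on $\RR^p$ of constant intensity $\mu\ge0$, and let $\Pi^0=\Pi\cup\{0\}$. The system
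\begin{equation}\label{eq:krig}
\lambda\alpha(x)+\sum_{y\in\Pi^0}k_b(x-y)\alpha(y)=1_{x=0},\qquad x\in\Pi^0,
\end{equation}
almost surely has a unique solution in $\ell^2(\Pi^0)$. Define
\begin{equation}\label{eq:Psi}
q_{\mu,\lambda}[b]=\alpha(0),\qquad G_{\mu,\lambda}[b](\omega)=\mu\,\EE\sum_{x\in\Pi^0}\alpha(x)e(-\omega\cdot x),\qquad \Psi_{\mu,\lambda}[b]=\frac{G_{\mu,\lambda}[b]}{1-b\,G_{\mu,\lambda}[b]} .
\end{equation}
The expectation denotes the Fourier transform of the mean of the measure $\sum\alpha(x)\delta_x$. This mean is an atom at $0$ plus an $L^2$ density. Lemma~\ref{lem:local} justifies these definitions and shows that
\begin{equation}\label{eq:bounds}
\frac{\mu}{\lambda+\|b\|_1}\le\Psi_{\mu,\lambda}[b]\le\frac\mu\lambda .
\end{equation}
Since $bG=b/(b+1/\Psi)$ has the form of a Wiener filter, $1/\Psi$ is the effective noise spectrum of Poisson sampling.

\begin{Theorem}[Asymptotic equivalent for $\Q$]\label{th:Q}
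Under Assumption~\ref{ass:design}, for every $\lambda>0$ the system
\begin{equation}\label{eq:fp}
a(u,\cdot)=\Psi_{\rho(u),\lambda}[b(u,\cdot)],\qquad b(\cdot,\omega)=\Psi_{\eta(\omega),2}[a(\cdot,\omega)]
\end{equation}
has an a.e.\ unique measurable solution on $\RR^p\times\RR^p$ with $0\le a\le\rho(u)/\lambda$ and $0\le b\le\eta(\omega)/2$. Alternating iteration converges to it geometrically. Let the $j$-th column of $\bar\Q$ be the $j$-th column of $(\K_{b(u_j,\cdot)}+\lambda\I_n)^{-1}$. Then
\[
\frac1n\EE\|\EE_\W[\Q]-\bar\Q\|_F^2\to0,\qquad \frac1n\sum_{j=1}^n\EE|\Q_{jj}-\bar\Q_{jj}|^2\to0 .
\]
Almost surely, the eigenvalue distribution of $\frac1n\bSigma_\X^\tp\bSigma_\X$ converges weakly to the probability measure $\chi$ determined by
\[
\int\frac{t}{t+\lambda}\,\chi(dt)=\iint\frac{ab}{1+ab}\,du\,d\omega,\qquad\lambda>0 .
\]
\end{Theorem}
\begin{proof}See Appendix~\ref{app:Q}.\end{proof}

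\begin{Remark}
The first equation describes the data near $u$, and the second the frequencies near $\omega$. Each local configuration enters in full, but the two interact only through $a$ and $b$. The kernel prediction corresponds to $b=\kappa\nu$. The function $\kappa\nu/b-1$, which lies in $[0,1/(2\lambda)]$ by \eqref{eq:bounds}, takes the place of the two scalars of \cite{LCM}.
\end{Remark}

\begin{Remark}
The proof also covers independent frequencies that are not paired with their negatives. Theorems~\ref{th:Q} and~\ref{th:rank} therefore describe the singular values of the nonuniform Fourier matrix with random nodes and random frequencies as well.
\end{Remark}

\subsection{Asymptotic Training and Test Performance}

\begin{Assumption}\label{ass:labels}
The test input $\hat x$ is an independent copy of $x_1$. The label at a point $x$ is $f(x)$ plus independent centered noise of variance $\sigma^2$. The target $f$ is a centered real random field, independent of the inputs and frequencies. Its covariance is $k_s(x-x')$, with $s\ge0$ bounded and integrable.
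\end{Assumption}

No relation between $s$ and $\nu$ is required. Conditionally on $(\X,\W)$, define
\[
\Etr=\frac1n\EE\big[\|\y-\bSigma_\X^\tp\bbeta\|^2\,\big|\,\X,\W\big],\qquad \Ete=\EE\big[(\hat y-\bSigma_{\hat x}^\tp\bbeta)^2\,\big|\,\X,\W\big].
\]
Both errors are obtained from the following perturbation of \eqref{eq:fp}:
\begin{equation}\label{eq:fps}
a(u,\cdot)=\frac{\Psi_{\rho(u),\lambda}[b(u,\cdot)+s]}{1+s\,\Psi_{\rho(u),\lambda}[b(u,\cdot)+s]},\qquad b(\cdot,\omega)=\Psi_{\eta(\omega),2}[a(\cdot,\omega)] .
\end{equation}

\begin{Theorem}[Asymptotic training and test errors]\label{th:err}
Let Assumptions~\ref{ass:design} and~\ref{ass:labels} hold and let $\lambda>0$. For $\tau\ge0$, let $(a_\tau,b_\tau)$ be the unique solution of \eqref{eq:fps} with $(\lambda,s)$ replaced by $(\lambda+\tau\sigma^2,\tau s)$. Set $\pi_\tau=a_\tau(b_\tau+\tau s)/(1+a_\tau b_\tau)$. Then the right derivatives below exist and, in $L^1$,
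\[
\Etr\to\sigma^2\Big(1-\iint\pi_0\Big)+\lambda\,\frac{d}{d\tau}\Big|_{0}\iint\pi_\tau,\qquad
\Ete\to\sigma^2+\frac{d}{d\tau}\Big|_{0}\iint\rho\,(b_\tau+\tau s)(1-\pi_\tau).
\]
\end{Theorem}
\begin{proof}See Appendix~\ref{app:err}.\end{proof}

\section{Phase Transitions and Practical Implications}\label{sec:phase}

We have no closed form for $\Psi$. Nevertheless, the phase diagram at vanishing ridge is explicit.

\subsection{Three Learning Regimes in the Ridgeless Limit}

For $t\in[0,\infty]$, let
\[
\bar\rho(t)=\int(\rho(u)-t)_+\,du,\qquad\bar\nu(t)=\min_{|B|\le t}\nu(B^c).
\]
Both functions decrease continuously from $1$ to $0$.

\begin{Theorem}[Min-cut law]\label{th:rank}
Let Assumption~\ref{ass:design} hold, and let $\varepsilon_n\to0$ with $\varepsilon_n\ge n^{-C}$ for some $C$. The fraction of eigenvalues of $\frac1n\bSigma_\X^\tp\bSigma_\X$ that exceed $\varepsilon_n$ converges in probability to
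\begin{equation}\label{eq:cut}
r=\min_{A,B\subset\RR^p}\big\{\rho(A^c)+2\kappa\,\nu(B^c)+|A||B|\big\}=\min_{t\in[0,\infty]}\big\{1-\bar\rho(t)+2\kappa\,\bar\nu(t)\big\},
\end{equation}
where $0\cdot\infty=0$. Under Assumption~\ref{ass:labels} with $\lambda=\varepsilon_n$, the contribution of the noise to $\Etr$ tends in probability to $\sigma^2(1-r)$, and $\Etr\to0$ in probability if $r=1$.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:rank}.\end{proof}

The two minima agree because, for $|B|=t$, an optimal choice of $A$ is $\{\rho>t\}$. Define
\[
2\kappa_-=\inf_{t>0}\frac{1-\bar\rho(t)}{1-\bar\nu(t)}\le1,\qquad 2\kappa_+=\sup_{0\le t<\|\rho\|_\infty}\frac{\bar\rho(t)}{\bar\nu(t)}\in[1,\infty].
\]
Formula \eqref{eq:cut} gives three phases.
\begin{enumerate}
\item \emph{Under-parameterized}, $\kappa\le\kappa_-$. Here $r=2\kappa$, so almost every feature adds a dimension.
\item \emph{Resolution-limited}, $\kappa_-<\kappa<\kappa_+$. Here $r<\min(1,2\kappa)$. A positive fraction of the features is redundant, and yet the model cannot fit the data.
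\item \emph{Interpolating}, $\kappa\ge\kappa_+$. Here $r=1$.
\end{enumerate}
In particular, \emph{there is a single transition at $2N=n$ if and only if}
\begin{equation}\label{eq:GR}
\bar\rho(t)\le\bar\nu(t)\quad\text{for all }t\ge0 .
\end{equation}
If \eqref{eq:GR} fails, then $\kappa_-<1/2<\kappa_+$. A sufficient condition for \eqref{eq:GR} is $\|\rho\|_\infty\|\nu\|_\infty\le1$, since $\bar\rho(t)\le(1-t/\|\rho\|_\infty)_+$ and $\bar\nu(t)\ge(1-t\|\nu\|_\infty)_+$.

\begin{Remark}
Theorem~\ref{th:rank} does not concern the algebraic rank. The missing eigenvalues need not be zero. But for each $C$, all but $o(n)$ of them lie below $n^{-C}$, so no polynomially small penalty can use them.
\end{Remark}

\subsection{The Double Descent Peak Becomes an Interval}

\begin{Theorem}[Divergence of the test error]\label{th:peak}
Let Assumptions~\ref{ass:design} and~\ref{ass:labels} hold with $\sigma>0$, and let $\lambda=\lambda_n>0$ tend to zero at any rate. Suppose that $t<\|\rho\|_\infty$ attains the minimum in \eqref{eq:cut}, and put $A=\{\rho>t\}$. Then $\mathbb P(\Ete>c)\to1$ for every
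\begin{equation}\label{eq:peak}
c<\sigma^2\max\Big\{\frac{\rho(A)^2}{1-r},\ \int_A\frac{\rho(u)^2}{\rho(u)-t}\,du\Big\}.
\end{equation}
In particular, $\Ete\to\infty$ in probability in each of the following cases:
\begin{enumerate}
\item condition \eqref{eq:GR} holds and $\kappa=1/2$;
\item $\rho$ is Lipschitz on $\RR^p$ and $\kappa$ is any point of $(\kappa_-,\kappa_+)$.
\end{enumerate}
\end{Theorem}
\begin{proof}See Appendix~\ref{app:peak}.\end{proof}

\begin{Remark}
In the middle phase the model is under-parameterized on the dense region $A$, and the level set $\{\rho=t\}$ acts as a local interpolation threshold. The second term of \eqref{eq:peak} is a double descent singularity in the space variable. Changing $N/n$ moves this singularity through the data without removing it.
\end{Remark}

\subsection{Examples with the Gaussian Kernel}

Take $p=2$ and the kernel $e^{-\|x\|^2/2}$, so that $\bar\nu(t)=e^{-2\pi t}$.

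\paragraph{Uniform data.} Let there be $\rho_0$ points per unit area, and set $\gamma=2\pi\rho_0$. Then $\bar\rho(t)=(1-t/\rho_0)_+$, and \eqref{eq:GR} holds exactly when $\gamma\le1$. For $\gamma>1$,
\[
2\kappa_-=\frac1\gamma,\qquad2\kappa_+=\frac{e^{\gamma-1}}\gamma,\qquad r=\frac{1+\log(2\kappa\gamma)}\gamma\quad\text{on }[\kappa_-,\kappa_+].
\]
By \eqref{eq:peak}, the test error diverges at $\kappa_+$. For $\rho_0=1$, the numerical rank at $2N=n$ is about $0.45n$, and interpolation begins only at $2N\approx31n$.

\paragraph{Gaussian data.} Let $\rho(u)=e^{-\pi\|u\|^2}$, which gives one point per unit area at the mode. Then $\bar\rho(t)=1-t+t\log t$ on $[0,1]$. The values $t=0.11$ and $t=0.66$ show that $2\kappa_-<0.71$ and $2\kappa_+>4.15$. The test error at vanishing ridge thus diverges whenever $\lim2N/n\in[0.71,4.15]$.

\section{Conclusion}\label{sec:conc}

In fixed dimension, RFF regression is governed by two local kriging problems coupled through phase space. Its interpolation threshold is determined by a minimum cut, and it agrees with the count of parameters only under \eqref{eq:GR}.

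The theorems are asymptotic and give no rates. Theorem~\ref{th:peak} is a lower bound: we do not claim that the test error stays bounded outside $[\kappa_-,\kappa_+]$ as $\lambda\to0$, since nearly coincident points can also amplify noise in low dimension. That question remains open, as does the case of data on a curved submanifold.

\appendix

\section{Proof of Theorem~\ref{th:Q}}\label{app:Q}

We use the facts about Poisson kriging collected in Appendix~\ref{app:lemmas}, whose proofs are independent of the other appendices. Write $\A\simeq\A'$ if $\EE\|\A-\A'\|_F^2=o(n)$. Vectors and matrices indexed by different point sets are compared after padding with zeros. Poisson processes of different intensities are coupled by keeping the points of one unit-rate process on $\RR^p\times\RR_+$ that lie below the respective graphs.

It is convenient to work in a more general \emph{Poisson model}. Let $\rho,\eta,s\ge0$ be bounded and integrable, of any mass. The rows $u_j$ of $\bPhi$ form a Poisson process of intensity $n\rho$. The columns $\omega_i$ are independent of the rows. They are either Poisson of intensity $n\eta$, or \emph{mirrored}: $\eta$ is even, and they consist of a Poisson process of intensity $n\eta/2$ together with its reflection. Let $\EE_\omega$ denote expectation over the columns. Let $(a,b)$ solve \eqref{eq:fps}, as provided by Lemma~\ref{lem:fp}, and put
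\[
\Q=(\lambda\I+\tfrac12\bPhi\bPhi^*+\K_s)^{-1},\qquad q_u=q_{\rho(u),\lambda}[b(u,\cdot)+s].
\]
Define $\bar\Q$ as in Theorem~\ref{th:Q}, with $b+s$ in place of $b$.

\begin{Proposition}\label{prop}
In the Poisson model, $\EE_\omega\Q\simeq\bar\Q$ and $\diag\Q\simeq\diag\bar\Q$. If $\varphi(u,q)$ is bounded, measurable and uniformly Lipschitz in $q$, then
\begin{equation}\label{eq:local}
\frac1n\EE\sum_j\varphi(u_j,\Q_{jj})\to\int\rho(u)\,\EE\varphi(u,q_u)\,du .
\end{equation}
The same holds under Assumption~\ref{ass:design}, with $n$ or $n+1$ rows.
\end{Proposition}

Two observations will be used repeatedly.
\begin{itemize}
\item[(a)] Deleting a row or a column of $\bPhi$ changes $\Q$ by a matrix of rank at most one and norm at most $1/\lambda$.
\item[(b)] Let $u$ be a Lebesgue point of $\rho$. The points $L(u_j-u)$ can be coupled with a Poisson process of intensity $\rho(u)$ so that the two agree on each fixed ball with probability tending to one. By Lemma~\ref{lem:local}(ii), the column of $\bar\Q$ at a row added at $u$ converges in mean square to the solution $\alpha_u$ of \eqref{eq:krig} for $\mu=\rho(u)$ and spectral density $b(u,\cdot)+s$.
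\end{itemize}
By (b) and the Mecke formula, \eqref{eq:local} follows from $\diag\Q\simeq\diag\bar\Q$. The model of Assumption~\ref{ass:design} can be coupled with the mirrored Poisson model up to $o(n)$ points in expectation. Observations (a) and (b) apply to both models, which gives the last sentence of the proposition.

The proposition implies Theorem~\ref{th:Q}. Indeed, for $s=0$, \eqref{eq:local} and \eqref{eq:ident} give $\frac1n\EE\tr(\I-\lambda\Q)\to\iint ab/(1+ab)$. By (a) and McDiarmid's inequality, the convergence also holds almost surely without the expectation. The eigenvalue distributions have mean $N/n$, so they are tight and converge weakly.

It remains to prove the two relations $\simeq$ in the Poisson model.

\paragraph{Step 1: truncation.}
Let $\cD_h=[-h,h)^p$ for $h\in\mathbb N$, and choose $\epsilon_h>0$ with $\sum\epsilon_h|\cD_h|<\infty$. Put
\[
\rho_h=(\rho+\epsilon_h)1_{\cD_h},\qquad\eta_h=(\eta+\epsilon_h)1_{\cD_h},\qquad s_h=s1_{\cD_h}.
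\]
By (a), and since $\K_{s-s_h}\succeq0$ has diagonal $\|s-s_h\|_1$,
\[
\tfrac1n\EE\|\Q_h-\Q\|_F^2\le\tfrac Cn\EE\|\Q_h-\Q\|_1\le C\big(\|\rho_h-\rho\|_1+\|\eta_h-\eta\|_1+\|s_h-s\|_1\big).
\]
By (b),
\[
\limsup_n\tfrac1n\EE\|\bar\Q_h-\bar\Q\|_F^2\le C\|\rho_h-\rho\|_1+\int\rho(u)\,\EE\|\alpha_{h,u}-\alpha_u\|^2du .
\]
By Lemmas~\ref{lem:fp} and~\ref{lem:local}(ii), this tends to zero along a subsequence of $h$. We may therefore assume that $\rho,\eta,s$ vanish outside $\cD=\cD_h$ and that $\rho,\eta$ are bounded below on $\cD$. By \eqref{eq:bounds}, $a$ and $b$ are then bounded above and below by positive constants on $\cD^2$.

\paragraph{Step 2: wave packets.}
Let $\ell=\lceil\log n\rceil$. A \emph{cell} is a cube of the grid $(\ell/L)\ZZ^p$ contained in $\cD$. When generating the points, replace $\rho$ and $\eta$ by their averages on each cell, and by zero outside the cells. This changes $o(n)$ points in expectation, which is harmless by (a) and (b). For a cell $c$ and $m\in\ZZ^p$, let
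\[
\psi_{c,m}(u)=(n/\ell^p)^{1/2}\,1_c(u)\,e(Lm\cdot u/\ell).
\]
These functions form an orthonormal basis on the union of the cells. We retain the indices $\xi=(c,m)$ with $m/\ell\in\cD$. There are $n|\cD|^2-o(n)$ of them. With $F(u,\omega)=\sqrt n\,e(Lu\cdot\omega)$, define
\[
\U_{j\xi}=n^{-1/2}\psi_\xi(u_j),\qquad\V_{i\xi}=n^{-1/2}\overline{\psi_\xi(\omega_i)},\qquad\bH_{\xi\xi'}=\iint F(u,\omega)\overline{\psi_\xi(u)}\,\overline{\psi_{\xi'}(\omega)}\,du\,d\omega .
\]

To a row index $(c,m)$ attach the box $c\times\ell^{-1}(m+[0,1)^p)\subset\cD^2$, which has volume $1/n$. To a column index attach the same box with its two factors exchanged. A deterministic diagonal matrix then defines a step function on $\cD^2$. We say that a bounded sequence of such matrices has \emph{symbol} $f$ if the step functions converge to $f$ in $L^2$. Diagonal matrices in the column indices carry a tilde.

\begin{Lemma}[Change of basis]\label{lem:packets}
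We have $\|\bH\|\le1$ and $|\bH_{\xi\xi'}|\le\ell^p/\sqrt n$. There is a deterministic unitary $\bH_0\simeq\bH$, and $\bPhi\simeq\U\bH_0\V^*$. If $\f$ and $\tilde\f$ have the same symbol, then $\f\simeq\bH_0\tilde\f\bH_0^*$.
\end{Lemma}
\begin{proof}
The first two bounds hold because $F$ is the kernel of a unitary operator and $\|\psi_\xi\|_{L^1}^2=\ell^p/n$.

Expand $F$, restricted to pairs of cells, in the full product basis. The squared coefficients sum to $n|\cD|^2-o(n)$. For fixed $\omega$, the share of mode $m$ on a cell is $\prod_{d\le p}\mathrm{sinc}^2(\ell\omega_d-m_d)$, where $\mathrm{sinc}\,t=\sin(\pi t)/\pi t$. Thus the modes with $\|m/\ell-\omega\|_\infty>\ell^{-1/2}$ have total share $O(\ell^{-1/2})$. The same holds with $u$ and $\omega$ exchanged. Cells within $\ell^{-1/2}$ of $\partial\cD$ carry mass $o(n)$. Consequently, all but $o(n)$ of the mass lies on retained pairs $(\xi,\xi')$ whose boxes are at distance $o(1)$.

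In particular, the singular values $t_\xi\le1$ of $\bH$ satisfy $\sum(1-t_\xi)^2\le\sum(1-t_\xi^2)=o(n)$. Take $\bH_0$ to be a unitary polar factor of $\bH$.

The entries of $\bPhi-\U\bH\V^*$ are $1/n$ times the values of the discarded part of $F$ at $(u_j,\omega_i)$. Since the intensities are $O(n)$, we get $\bPhi\simeq\U\bH\V^*$. Moreover,
\[
\EE\|\U(\bH-\bH_0)\V^*\|_F^2\le\|\EE\U^*\U\|\,\|\EE\V^*\V\|\,\|\bH-\bH_0\|_F^2=o(n).
\]

Finally, suppose that $\f$ and $\tilde\f$ consist of box averages of a uniformly continuous function. The localization above gives $\f\bH\simeq\bH\tilde\f$. The general case follows by approximation in $L^2$, because $\frac1n\|\f\|_F^2$ is the squared $L^2$ norm of the step function.
\end{proof}

From now on, matrices in the column indices are conjugated by $\bH_0$, and $\V$ stands for $\V\bH_0^*$, without change of notation. Let $\bb,\bs$ be the row matrices of box averages of $b,s$, and let $\tilde\ba$ be the column matrix of box averages of $a$. Put
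\[
\M=\tfrac12\V^*\V,\qquad\Q'=(\lambda\I+\U(\M+\bs)\U^*)^{-1},\qquad\R=(\lambda\I+\U(\bb+\bs)\U^*)^{-1}.
\]
The matrices $\U\bs\U^*$ and $\R$ are block diagonal. After dilation by $L$, their blocks are the periodic kernel matrices and resolvents of Lemma~\ref{lem:torus}. The distance from $Lu$ to the boundary of its dilated cell tends to infinity in measure on $\cD$. Also, along subsequences, the cell averages of $\rho(u)$ and $b(u,\cdot)$ converge for a.e.\ $u$. Hence Lemma~\ref{lem:local}(ii) and (b) give $\R\simeq\bar\Q$.

Likewise $\U\bs\U^*\simeq\K_s$: the diagonals agree, and \eqref{eq:kernel} controls the other entries. Since $\Q\bPhi$ and $\Q'\U\V^*$ have norm at most $\sqrt{2/\lambda}$, the resolvent identity and Lemma~\ref{lem:packets} give $\Q\simeq\Q'$. It remains to compare $\Q'$ with $\R$.

\paragraph{Step 3: an expansion in centered matrices.}
Define
\begin{align*}
\Y&=\U^*\R\U,&\G&=\EE\Y,&\bS&=\Y-\G,\\
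\tilde\Y&=\V^*(2\I+\V\tilde\ba\V^*)^{-1}\V,&\tilde\G&=\EE\tilde\Y,&\T&=\bth(\tilde\Y-\tilde\G)\bth,
\end{align*}
where $\tilde\bb=(\tilde\G^{-1}-\tilde\ba)^{-1}$ and $\bth=\I+\tilde\ba\tilde\bb$. Set also $\tilde\f=\tilde\ba\bth^{-1}$ and $\tilde\bd=\tilde\ba\bth^{-2}$. Since $\Y\preceq\bb^{-1}$ and $\tilde\Y\preceq\tilde\ba^{-1}$, the matrices $\bS$, $\T$ and $\R\U$ have norm at most $C$.

Lemma~\ref{lem:torus} applies to the blocks of $\Y$, and to the complex conjugates of the blocks of $\tilde\Y$. So $\G$ and $\tilde\G$ are diagonal. By Lemma~\ref{lem:local}(iii) and the two equations \eqref{eq:fps}, $\G$ has symbol $a/(1+ab)$ and $\tilde\bb$ has symbol $b$. Lemma~\ref{lem:packets} therefore yields
\begin{equation}\label{eq:match}
\bb\simeq\tilde\bb,\qquad\G\simeq\tilde\f,\qquad\G-\bb\G^2\simeq\tilde\bd .
\end{equation}
Lemma~\ref{lem:torus}(ii) gives, for a constant $\vartheta<1$,
\begin{equation}\label{eq:contr}
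\EE[\bS\bb\bS]\preceq\vartheta(\G-\bb\G^2),\qquad\EE[\T\tilde\bd\T]\preceq\tilde\bb .
\end{equation}

We have $\tilde\Y=\M(\I+\tilde\ba\M)^{-1}$, so $\M(\I-\tilde\ba\tilde\Y)=\tilde\Y$. Also $\tilde\G=\tilde\bb\bth^{-1}$, so $\I-\tilde\f\T=(\I-\tilde\ba\tilde\Y)\bth$. Together these give the exact identity
\[
(\M-\tilde\bb)(\I-\tilde\f\T)=\T .
\]
Let $\Z=\Q'\U(\M-\bb)$. The resolvent identity reads $\Q'-\R=-\Z\U^*\R$, whence $\Q'\U=\R\U-\Z\Y$. Combining this with the previous display,
\begin{equation}\label{eq:Z}
\Z(\I+\bS\T)=\R\U\T+\Q'\U(\tilde\bb-\bb)(\I-\tilde\f\T)+\Z(\tilde\f-\G)\T .
\end{equation}
Both $\EE\|\Q'\U\|_F^2$ and $\EE\|\Z\|_F^2$ are $O(n)$, because $\Q'\U\V^*$ is bounded and $\EE\|\U\|_F^2+\EE\|\V\|_F^2=O(n)$. By \eqref{eq:match} and Cauchy--Schwarz, the last two terms of \eqref{eq:Z} have expected trace norm $o(n)$. Put $\A_k=\T(\bS\T)^{k-1}$. Iterating \eqref{eq:Z} a fixed number $k_0$ of times gives
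\begin{equation}\label{eq:series}
\frac1n\EE\Big\|\Q'-\R-\sum_{k=1}^{k_0}(-1)^k\R\U\A_k\U^*\R\Big\|_1\le C\Big(\frac1n\EE\|(\bS\T)^{k_0}\|_F^2\Big)^{1/2}+o(1),
\end{equation}
with $C$ independent of $k_0$.

\paragraph{Step 4: alternating products.}
A \emph{row letter} is a centered random matrix of norm at most $C$ that is block diagonal in the row indices, with block $c$ depending only on the rows in cell $c$. \emph{Column letters} are defined likewise, and may depend on two independent copies of the columns. Thus $\bS$ is a row letter and $\T$ is a column letter.

\begin{Lemma}[Alternating products]\label{lem:words}
Let $\A$ be an alternating product of a fixed number of letters that begins and ends with a column letter. Then its block diagonal part in the row indices is $\simeq0$. The same holds with rows and columns exchanged. Every alternating product of odd length has expected trace $o(n)$.
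\end{Lemma}
\begin{proof}
Suppose that $\A$ has $k$ column letters. Write out the conjugations and replace $\bH_0$ by $\bH$, which changes $\A$ by $o(\sqrt n)$ in Frobenius norm. The squared modulus of an entry is then a sum over $2k$ column cells, $2k-2$ row cells and at most $\ell^C$ choices of modes. Each term contains $4k$ entries of $\bH$, so it is at most $\ell^Cn^{-2k}$.

By independence and centering, a term has zero mean if some row cell occurs exactly once. The same is true if some pair $\{c,-c\}$ of column cells is visited exactly once. This leaves $O(n^{k-1}n^k)$ choices of cells. Each entry therefore has second moment at most $\ell^C/n$. The block diagonal has $O(n\ell^p)$ entries, which proves the first claim. The count is the same with rows and columns exchanged.

A single letter has zero expected trace. The trace of a longer product of odd length involves only the block diagonal part of the product between its two end letters. So its expectation is $o(n)$ by Cauchy--Schwarz.
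\end{proof}

For an alternating product $\A$ of $\bS$ and $\T$, let $w(\A)=\frac1n\EE\tr\A\bb\A^*$ if $\A$ ends in $\bS$. Let $w(\A)=\frac1n\EE\tr\A\tilde\bd\A^*$ if it ends in $\T$ or is empty. Apply Lemma~\ref{lem:words} to
\[
\A(\bS\bb\bS-\EE[\bS\bb\bS])\A^*\qquad\text{and}\qquad\A(\T\tilde\bd\T-\EE[\T\tilde\bd\T])\A^*,
\]
whenever these products alternate. With \eqref{eq:contr} and \eqref{eq:match}, we obtain $w(\A\bS)\le\vartheta w(\A)+o(1)$ and $w(\A\T)\le w(\A)+o(1)$. Since $\tilde\bd$ is bounded below, the right side of \eqref{eq:series} is at most $C\vartheta^{k_0/2}+o(1)$.

\paragraph{Step 5: conclusion.}
The matrix $\R\U$ is bounded and block diagonal. Hence Lemma~\ref{lem:words} gives $\diag(\R\U\A_k\U^*\R)\simeq0$.

Next, $\EE_\omega\A_1=0$. For $k\ge2$, let $\T'$ be built from an independent copy of the columns. Then
\[
\EE\|\EE_\omega\A_k\|_F^2=\EE\tr\big[\T\bS\cdots\bS(\T\T')\bS\cdots\bS\T'\big]=o(n),
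\]
because $\T\T'$ is a column letter. As $\R\U$ depends only on the rows, $\EE_\omega[\R\U\A_k\U^*\R]\simeq0$.

Both $\diag$ and $\EE_\omega$ contract the expected trace norm. Apply them in \eqref{eq:series}, and let $n\to\infty$ and then $k_0\to\infty$. The bounded matrices $\diag(\Q'-\R)$ and $\EE_\omega\Q'-\R$ have expected trace norm $o(n)$, so they are $\simeq0$. This proves Proposition~\ref{prop}.\qed

\section{Proof of Theorem~\ref{th:err}}\label{app:err}

Let $\C=\K_s+\sigma^2\I$ be the covariance of the labels, and let $\Q_\tau=(\Q^{-1}+\tau\C)^{-1}$ for $\tau\in[0,1]$. Let $\hat\C$ and $\hat\Q_\tau$ be the same matrices with $\hat x$ added as row $0$, keeping the normalization $1/n$. By the block inverse formula, the test residual is the $0$-th entry of $\hat\Q_0$ applied to the $n+1$ labels, divided by $[\hat\Q_0]_{00}$. Hence
\[
\Etr=-\lambda^2f_n'(0),\quad\Ete=F_n'(0),\qquad\text{where}\quad f_n(\tau)=\tfrac1n\tr\Q_\tau,\quad F_n(\tau)=\EE_{\hat x}\big[1/[\hat\Q_\tau]_{00}\big].
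\]
The diagonal entries of $\hat\Q_\tau$ are bounded below by a constant. Exchangeability, \eqref{eq:local} and \eqref{eq:ident} give
\begin{equation}\label{eq:means}
\EE f_n(\tau)\to\frac{1-\iint\pi_\tau}{\lambda+\tau\sigma^2},\qquad\EE F_n(\tau)\to\lambda+\tau\sigma^2+\iint\rho\,(b_\tau+\tau s)(1-\pi_\tau).
\end{equation}

\paragraph{Concentration.}
The function $f_n(\tau)$ concentrates by (a). To treat $F_n(\tau)$, consider the kernel $\frac1n\bSigma_x^\tp\bSigma_{x'}+\tau k_s(x-x')$. Let $\varsigma$ be the norm of its integral operator with respect to the law of $\hat x$. Since $\rho$ is bounded and $\nu,s\in L^2$, the Hilbert--Schmidt bound gives $\EE\varsigma^2=O(1/n)$.

The number $1/[\hat\Q_\tau]_{00}$ is the minimum of the quadratic form $\hat\Q_\tau^{-1}$ over vectors $(1,-\z)$. At the minimizer $\z$, set
\[
\zeta_i=n^{-1/2}\Big(e(\omega_i\cdot\hat x)-\sum_jz_je(\omega_i\cdot x_j)\Big).
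\]
The minimum is at most $C$, so $\sum z_j^2+\sum|\zeta_i|^2\le C$. Deleting point $j$ raises the minimum by $z_j^2/[\Q_\tau]_{jj}\le Cz_j^2$. By strong convexity, deleting frequency $i$ lowers it by at most $(1+1/\lambda)|\zeta_i|^2$.

For a unit vector $\mathbf v$, the function $\hat x\mapsto\mathbf v^*\z$ has squared norm at most $1/\lambda$ in the reproducing kernel Hilbert space of the kernel above. Hence $\EE_{\hat x}|\mathbf v^*\z|^2\le\varsigma/\lambda$. Each single deletion thus changes $F_n$ by at most $C(\varsigma+1/n)$, and the absolute changes sum to at most $C$. The Efron--Stein inequality gives $\mathrm{Var}\,F_n(\tau)=O(n^{-1/2})$. So $f_n(\tau)$ and $F_n(\tau)$ converge in $L^1$ to the limits in \eqref{eq:means}.

\paragraph{Differentiation.}
We have $|f_n''|\le\frac Cn\|\C\|_F^2$. By Cauchy--Schwarz,
\[
0\le-\partial_\tau^2\frac1{[\hat\Q_\tau]_{00}}\le\frac{2[\hat\Q_\tau\hat\C\hat\Q_\tau\hat\C\hat\Q_\tau]_{00}}{[\hat\Q_\tau]_{00}^2}.
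\]
Since $\EE\|\hat\C\|_F^2=O(n)$, exchangeability gives $\EE|f_n''(\tau)|+\EE|F_n''(\tau)|\le C$ on $[0,1]$. The derivatives at $0$ are therefore within $C\tau$, in $L^1$, of the difference quotients over $[0,\tau]$. Let $n\to\infty$ and then $\tau\to0$. The limits in \eqref{eq:means} have right derivatives at $0$, and $f_n'(0)$ and $F_n'(0)$ converge to them in $L^1$. These are the stated formulas.\qed

\section{Proof of Theorem~\ref{th:rank}}\label{app:rank}

Consider the Poisson model with $s=0$ and arbitrary masses. Let $r(\rho,\eta)$ be the infimum of $\rho(A^c)+\eta(B^c)+|A||B|$. With $\bP_\lambda=(\I+\bPhi^*\bPhi/2\lambda)^{-1}$, put
\[
r_\lambda(\rho,\eta)=\lim_n\tfrac1n\EE\tr(\I-\lambda\Q)=\lim_n\tfrac1n\EE\tr(\I-\bP_\lambda)=\iint\frac{ab}{1+ab},\qquad r_0=\lim_{\lambda\downarrow0}r_\lambda .
\]
We prove that $r_0=r$. By Proposition~\ref{prop}, $r_\lambda$ is the same with or without mirroring, so we may compute it without. Transposition then shows that $r_0$ is symmetric in $(\rho,\eta)$. Adding a row raises $\tr(\I-\bP_\lambda)$ by a number in $[0,1]$. So $r_0$, like $r$, is nondecreasing and $1$-Lipschitz in each argument for the $L^1$ norm.

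We also need two moments. Separating coincident from distinct indices, and applying Plancherel's theorem to the term with distinct rows and distinct columns, gives
\begin{equation}\label{eq:mom}
\begin{aligned}
\tfrac1n\EE\tr\bPhi\bPhi^*&=m_1:=\|\rho\|_1\|\eta\|_1,\\
\limsup_n\tfrac1n\EE\|\bPhi\bPhi^*\|_F^2&\le m_2:=m_1(\|\rho\|_1+\|\eta\|_1)+\|\rho\|_\infty\|\rho\|_1\|\eta\|_2^2 .
\end{aligned}
\end{equation}

\paragraph{Upper bound.}
Choose $A$ and $B$ to be finite disjoint unions of cubes whose cut is within $\epsilon$ of $r$. Consider one cube $I$ of $A$ and one cube $J$ of $B$. Let $g$ be smooth, equal to $1$ on $I$, and supported in a slightly larger cube $I'$ of side $h$. For $u\in I$,
\[
e(Lu\cdot\omega)=h^{-p}\sum_{m\in\ZZ^p}\hat g(m/h-L\omega)\,e(m\cdot u/h).
\]
Keep the $(1+o(1))n|I'||J|$ terms with $\mathrm{dist}(m/h,LJ)\le\sqrt L$. For $\omega\in J$, the remainder is smaller than every power of $n$. Count the rows outside $A$ and the columns outside $B$ as in Section~\ref{sec:warm}. With probability tending to one, $\bPhi$ is then within any given negative power of $n$, in operator norm, of a matrix of rank at most $(r+2\epsilon)n$. This applies in the Poisson model and under Assumption~\ref{ass:design}. It proves $r_0\le r$ and the upper bound in Theorem~\ref{th:rank}.

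\paragraph{Lower bound.}
Let $\bphi_u$ be the row of $\bPhi$ that a new point $u$ would produce. The diagonal entry of $\Q$ at that point would be $1/(\lambda+\frac12\bphi_u\bP_\lambda\bphi_u^*)$. By the Mecke formula and \eqref{eq:local}, averages over $u$ of functions of $\frac12\bphi_u\bP_\lambda\bphi_u^*$ converge to the corresponding averages for $v_{u,\lambda}:=1/q_u-\lambda$. This includes first moments, because $\|\bphi_u\|^2$ is the number of columns divided by $n$.

Write $b_\lambda$ to show the dependence of $b$ on $\lambda$. By Lemma~\ref{lem:local}(i), $v_{u,\lambda}$ is the value at $x=0$ of the stationary field
\begin{equation}\label{eq:var}
v_{u,\lambda}(x)=\inf_z\Big\{\lambda\|z\|^2+\int b_\lambda(u,\omega)\Big|e(-\omega\cdot x)-\sum_{y\in\Pi}z(y)e(-\omega\cdot y)\Big|^2d\omega\Big\}.
\end{equation}
Here $\Pi$ has intensity $\rho(u)$ and $z$ is finitely supported. By Lemma~\ref{lem:fp}, $b_\lambda$ decreases to some $b_0$ as $\lambda\downarrow0$. Exchanging infima shows that $v_{u,\lambda}(x)$ decreases to the field $v_{u,0}(x)$ given by \eqref{eq:var} with $\lambda=0$.

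\begin{Lemma}[Saturated region]\label{lem:sat}
Suppose that $\rho$ and $\eta$ have bounded supports. There is a set $A\subset\{\rho>0\}$ such that $r_0(\rho,\eta)\ge\rho(A^c)+r_0(M1_A,\eta)$ for every $M>0$.
\end{Lemma}
\begin{proof}
\emph{A zero--one law.} The value $v_{u,0}(x)$ is the squared distance, in $L^2(b_0(u,\omega)d\omega)$, from $e(-\omega\cdot x)$ to a subspace that does not depend on $x$. As $b_0(u,\cdot)$ has bounded support, $v_{u,0}$ is real analytic in $x$. So it vanishes either identically or on a null set. The first event is translation invariant, and therefore has probability $0$ or $1$. By stationarity, either $v_{u,0}(0)=0$ almost surely or $v_{u,0}(0)>0$ almost surely. Let $A$ be the set of $u$ with $\rho(u)>0$ for which the first alternative holds.

\emph{Extra rows in $A$ change nothing.} Append independent rows $\bPhi'$ of intensity $nM1_A$. Mark the enlarged model, of intensity $n\rho^+$, by a superscript $+$. For $\lambda_0<\lambda$, set
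\[
\bDelta=\bP_{\lambda_0}-(\bP_{\lambda_0}^{-1}+\bPhi'^*\bPhi'/2\lambda)^{-1}.
\]
Then $0\preceq\bDelta\preceq\I$ and $\bP_\lambda^+\succeq\bP_{\lambda_0}-\bDelta$. Woodbury's identity gives $\tr\bDelta\le\tr(\bPhi'\bP_{\lambda_0}\bPhi'^*)/2\lambda$. Apply \eqref{eq:local} on $A\cap\{\rho>\epsilon\}$ and let $\epsilon\to0$, using $|A|<\infty$. We obtain
\begin{equation}\label{eq:Delta}
\limsup_n\tfrac1n\EE\tr\bDelta\le\frac M\lambda\int_A\EE v_{u,\lambda_0}\,du\longrightarrow0\qquad(\lambda_0\to0).
\end{equation}
Taking traces shows that $r_\lambda(\rho^+,\eta)\le r_0(\rho,\eta)$. Hence $r_0(\rho^+,\eta)=r_0(\rho,\eta)$.

\emph{Rows outside $A$ are fitted exactly.} By \eqref{eq:mom} and Cauchy--Schwarz,
\[
\int\rho(u)\,\EE[\bphi_u\bDelta\bphi_u^*]\,du\le C\big(\tfrac1n\EE\tr\bDelta\big)^{1/2}.
\]
The function $v\mapsto\lambda/(\lambda+v)$ is decreasing and Lipschitz. So for $\E=\lambda\Q^+$, the Mecke formula and \eqref{eq:Delta} give
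\begin{equation}\label{eq:out}
\limsup_n\frac1n\EE\sum_{u_j\notin A}\E_{jj}\le\int_{A^c}\rho(u)\,\EE\frac\lambda{\lambda+v_{u,0}(0)}\,du\longrightarrow0\qquad(\lambda\to0).
\end{equation}

\emph{Each of these rows adds a dimension.} Let $\bGamma=\frac12\bPhi^+\bPhi^{+*}$, and let a subscript $A$ denote compression to the rows in $A$. Since $0\preceq\E\preceq\I$, we have $\|\E-\E_A\|_F^2\le2\sum_{u_j\notin A}\E_{jj}$. For $\delta>0$,
\[
\tr\E_A\le\tr\delta(\delta\I+\bGamma_A)^{-1}+\delta^{-1}\tr\bGamma\E_A,\qquad\tr\bGamma\E_A\le\tr\bGamma\E+\|\bGamma\|_F\|\E-\E_A\|_F ,
\]
where the inverse is taken on the rows in $A$. Also $\bGamma\E\preceq\lambda\I$. Divide by $n$, take expectations, and let $n\to\infty$, $\lambda\to0$ and $\delta\to0$, in this order. By \eqref{eq:mom} and \eqref{eq:out},
\[
\|\rho^+\|_1-r_0(\rho^+,\eta)\le\rho^+(A)-r_0(\rho^+1_A,\eta).
\]
The lemma follows because $\rho^+1_A\ge M1_A$.
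\end{proof}

By the Lipschitz property, it suffices to prove $r_0\ge r$ for bounded supports. Apply Lemma~\ref{lem:sat} to the rows and then, by symmetry, to the columns. This gives sets $A$ and $B$, contained in a fixed bounded set, with
\[
r_0(\rho,\eta)\ge\rho(A^c)+\eta(B^c)+r_0(M1_A,M1_B).
\]
Cauchy--Schwarz applied to the eigenvalues, together with \eqref{eq:mom}, gives $r_\lambda\ge m_1^2/(m_2+2\lambda m_1)$. Therefore
\[
r_0(M1_A,M1_B)\ge\frac{|A||B|}{1+(|A|+|B|)/M}\ge|A||B|-\frac CM .
\]
Letting $M\to\infty$ proves $r_0=r$.

Under Assumption~\ref{ass:design}, the fraction of eigenvalues above $\varepsilon_n$ is at least $\frac1n\tr(\I-\lambda\Q)-\varepsilon_n/\lambda$ for each fixed $\lambda$. This tends to $r_\lambda$, which proves the lower bound.

Finally, take $\lambda=\varepsilon_n$. The eigenvalue counts at the levels $\varepsilon_n^2$ and $\varepsilon_n^{1/2}$ show that $\frac1n\|\lambda\Q\|_F^2\to1-r$. The noise contributes $\sigma^2$ times this quantity to $\Etr$. The target contributes at most $\frac1n\|\lambda\Q\|_F\|\K_s\|_F$, which tends to zero if $r=1$.\qed

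\section{Proof of Theorem~\ref{th:peak}}\label{app:peak}

Let $B$ be a set of volume $t$ with $\nu(B^c)=\bar\nu(t)$, so that $(A,B)$ is a minimum cut. In this appendix $\pi_\lambda=ab/(1+ab)$, where $(a,b)$ solves \eqref{eq:fp} with penalty $\lambda$.

\paragraph{The kriging variance vanishes on $A$.}
In the unmirrored Poisson model, append rows $\bPhi'$ of intensity $n\rho1_A$. The value of the cut $(A,B)$ does not change, so neither does $r_0=r$. Thus $\frac1n\EE\tr(\bP_\lambda-\bP_\lambda^+)\to0$ as $n\to\infty$ and then $\lambda\to0$. We have $0\preceq\bP_\lambda-\bP_\lambda^+\preceq\I$ and $\bPhi'\bP_\lambda^+\bPhi'^*\preceq2\lambda\I$. Moreover,
\[
\tr\bPhi'\bP_\lambda\bPhi'^*\le\tr\bPhi'\bP_\lambda^+\bPhi'^*+\|\bPhi'^*\bPhi'\|_F\|\bP_\lambda-\bP_\lambda^+\|_F .
\]
By \eqref{eq:mom}, it follows that $\int_A\rho\,\EE v_{u,\lambda}\,du\to0$ as $\lambda\to0$.

\paragraph{A bound at fixed penalty.}
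Return to Assumption~\ref{ass:design}. Let $J_n(\lambda)$ be the quantity $F_n(0)$ of Appendix~\ref{app:err}, viewed as a function of $\lambda$. It is an average of minima of affine functions, so it is concave. The noise contributes $\sigma^2J_n'(\lambda)$ to $\Ete$, and the target contributes a nonnegative amount. By Appendix~\ref{app:err}, $J_n(\lambda)$ converges in probability to
\[
J(\lambda)=\int\rho(u)\,\EE[1/q_u]\,du=\int\rho(u)\,(\lambda+\EE v_{u,\lambda})\,du.
\]
For $\lambda_n\le\lambda_0<\lambda$, concavity gives $J_n'(\lambda_n)\ge(J_n(\lambda)-J_n(\lambda_0))/(\lambda-\lambda_0)$. Let $n\to\infty$ and then $\lambda_0\to0$. We find that $\Ete/\sigma^2$ is asymptotically at least
\begin{equation}\label{eq:low}
\frac{J(\lambda)-J(0+)}\lambda\ge\int_A\rho\,\EE\frac1{\lambda q_u}\,du\ge\int_A\frac{\rho(u)^2}{\rho(u)-\int\pi_\lambda(u,\omega)\,d\omega}\,du .
\end{equation}
The first inequality uses the previous paragraph and the monotonicity of $v_{u,\lambda}$ in $\lambda$. The second is Jensen's inequality together with \eqref{eq:ident}.

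\paragraph{The flow saturates the cut.}
Applied to the two equations \eqref{eq:fp}, identity \eqref{eq:ident} shows that $\int\pi_\lambda\,d\omega\le\rho$ and $\int\pi_\lambda\,du\le\eta$. We also have $0\le\pi_\lambda\le1$ and $\iint\pi_\lambda=r_\lambda\to r$. By Cauchy--Schwarz, the right side of \eqref{eq:low} is at least $\rho(A)^2/(1-r_\lambda)$. This gives the first term of \eqref{eq:peak}.

If $t>0$, the inequality $r_\lambda\le\rho(A^c)+\eta(B^c)+\iint_{A\times B}\pi_\lambda$ forces $\pi_\lambda\to1$ in $L^1(A\times B)$. Along a sequence $\lambda\to0$, we therefore have $\liminf\int\pi_\lambda\,d\omega\ge t$ a.e.\ on $A$. This is trivially true for $t=0$ as well. Fatou's lemma in \eqref{eq:low} gives the second term of \eqref{eq:peak}.

\paragraph{The two special cases.}
In the first case, $r=1$ and $t=0$ is a minimizer, so the first term of \eqref{eq:peak} is infinite. In the second, $r<\min(1,2\kappa)$, so every minimizer satisfies $0<t<\|\rho\|_\infty$. The set $A$ is then nonempty, open and of finite volume. Along almost every line in a fixed direction that meets $A$, the function $\rho-t$ vanishes at an endpoint of an interval contained in $A$. Near that endpoint it is at most a constant times the distance to it. The integral of $\rho^2/(\rho-t)$ along each such line is infinite, and Fubini's theorem completes the proof.\qed

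\section{Several Useful Lemmas}\label{app:lemmas}

We begin with a periodic version of \eqref{eq:krig}. Let $\Pi$ be a Poisson process of intensity $\mu>0$ on a cube of side $\ell$. For nonnegative $b\in L^1\cap L^2$ and $m\in\ZZ^p$, let $b_m$ be the average of $b$ on $\ell^{-1}(m+[0,1)^p)$. Put
\[
k_b^\ell(x)=\ell^{-p}\sum_mb_me(m\cdot x/\ell),\qquad\be_m=\ell^{-p/2}\big(e(m\cdot x/\ell)\big)_{x\in\Pi}.
\]
The matrix of $k_b^\ell$ on $\Pi$ is $\K=\sum b_m\be_m\be_m^*$. Set
\[
\R=(\lambda\I+\K)^{-1},\qquad\Y_{mm'}=\be_m^*\R\be_{m'},\qquad g_m=\EE\Y_{mm},\qquad c_m=1/g_m-b_m .
\]

\begin{Lemma}[Periodic kriging]\label{lem:torus}
Let $\|b\|_1\le m_0$ and $\vartheta=m_0/(\lambda+m_0)$.
\begin{enumerate}
\item[(i)] $\EE\Y$ is diagonal, and $\lambda/\mu\le c_m\le(\lambda+\|b\|_1)/\mu$.
\item[(ii)] $\EE[(\Y-\EE\Y)\diag(b_m)(\Y-\EE\Y)]$ is diagonal, with entries at most $\vartheta g_m^2c_m$.
\item[(iii)] $c_m$ is nondecreasing in $\lambda$ and in $b$. If $\|b'\|_1\le m_0$ and $e^{-t}b\le b'\le e^tb$, then $|\log(c_m'/c_m)|\le\vartheta t$.
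\item[(iv)] The diagonal entry $q^\ell$ of the resolvent at an added point satisfies
\[
\lambda\mu\,\EE q^\ell=\mu-\ell^{-p}\sum_mb_mg_m,\qquad\EE[1/q^\ell]=\lambda+\ell^{-p}\sum_mb_m(1-b_mg_m).
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
A periodic translation of $\Pi$ by $y$ conjugates $\Y$ by $\diag(e(m\cdot y/\ell))$. So both expectations are diagonal. We have $\EE\|\be_m\|^2=\mu$ and $\EE\be_m^*\K\be_m=\mu\|b\|_1+\mu^2b_m$. Cauchy--Schwarz gives
\[
\mu^2\le g_m\big(\lambda\mu+\mu\|b\|_1+\mu^2b_m\big),\qquad g_m^2\le\mu\,\EE\|\R\be_m\|^2 .
\]
The first inequality is the upper bound in (i). The second, with $\R\K\R=\R-\lambda\R^2$, gives
\[
0\le\sum_{m'}b_{m'}\mathrm{Var}\,\Y_{mm'}=g_m-\lambda\EE\|\R\be_m\|^2-b_mg_m^2\le g_m^2(c_m-\lambda/\mu)\le\vartheta g_m^2c_m .
\]
This proves the lower bound in (i), and (ii).

For (iii), note that $g_m$ decreases in $\lambda$ and that $\partial g_m/\partial b_{m'}=-\EE|\Y_{mm'}|^2$. Hence
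\[
\partial c_m/\partial b_{m'}=g_m^{-2}\,\mathrm{Var}\,\Y_{mm'}\ge0 .
\]
Along the path $b_m^{1-\theta}b_m'^{\,\theta}$, $0\le\theta\le1$, the mass stays at most $m_0$ by H\"older's inequality. So (ii) gives $|\partial_\theta\log c_m|\le\vartheta t$.

The first identity of (iv) is the expected trace of $\lambda\R=\I-\K\R$, rewritten by the Mecke formula. The second is the Schur complement formula, combined with the fact that $\EE\Y$ is diagonal.
\end{proof}

\begin{Lemma}[Infinite volume]\label{lem:local}
Let $b_n\to b$ in $L^1\cap L^2$, all nonnegative, and let $\Pi$ be a Poisson process of intensity $\mu$ on $\RR^p$.
\begin{enumerate}
\item[(i)] Almost surely, the matrix $\K=\{k_b(x-y)\}$ is essentially self-adjoint on the finitely supported vectors of $\ell^2(\Pi^0)$, and \eqref{eq:krig} has a unique solution $\alpha\in\ell^2(\Pi^0)$.
\item[(ii)] Let $\Pi_n$ be point processes, each finite or homogeneous Poisson, with uniformly bounded one- and two-point correlation functions. Suppose that $\Pi_n$ agrees with $\Pi$ on each fixed ball with probability tending to one. Let $\alpha_n$ solve \eqref{eq:krig} on $\Pi_n^0$ with kernel $k_{b_n}$. Then $\EE\|\alpha_n-\alpha\|^2\to0$. The same holds with the kernel $k_{b_n}^{\ell_n}$, if $\Pi_n$ lies in a cube $\Lambda_n$ of side $\ell_n$ and $\mathrm{dist}(0,\Lambda_n^c)\to\infty$.
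\item[(iii)] Let $\mu_n\to\mu$ and $\ell_n\to\infty$. Then $G_{\mu_n,\lambda}[b_n]$ converges in $L^2_{\rm loc}$ to $G=G_{\mu,\lambda}[b]$. So does the step function $\omega\mapsto g_{\lfloor\ell_n\omega\rfloor}$ built from $(\mu_n,b_n,\ell_n)$.
\end{enumerate}
Consequently, for $\mu>0$, the function $1/\Psi_{\mu,\lambda}[b]$ inherits a.e.\ the properties of $c_m$ in Lemma~\ref{lem:torus}(i) and (iii). Moreover, $q=q_{\mu,\lambda}[b]$ satisfies
\begin{equation}\label{eq:ident}
\lambda\mu\,\EE q=\mu-\int bG,\qquad\EE[1/q]=\lambda+\int b(1-bG).
\end{equation}
\end{Lemma}
\begin{proof}
(i) Since $k_b\in L^2$, all columns of $\K$ lie in $\ell^2$ almost surely. The closure of $\lambda\I+\K$ is bounded below by $\lambda$. So it has closed range, and its polar factor $\mathbf J$ is an isometry onto that range. The construction commutes with translations of the point set. The Mecke formula therefore gives
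\[
\EE(\mathbf J\mathbf J^*)_{00}=\EE\sum_y|\mathbf J_{0y}|^2=\EE\sum_y|\mathbf J_{y0}|^2=1 .
\]
Thus the projection $\mathbf J\mathbf J^*$ has diagonal entry $1$ at the origin almost surely. By the same formula, this holds at every point. The range is therefore all of $\ell^2$, which gives self-adjointness and existence. An $\ell^2$ solution of the homogeneous system is orthogonal to the range, which gives uniqueness.

(ii) Let $k_n$ be the kernel in question, and put $\Lambda_n=\RR^p$ in the nonperiodic case. Uniformly for $y$ in bounded sets,
\begin{equation}\label{eq:kernel}
k_n(\cdot-y)1_{\Lambda_n}\to k_b(\cdot-y)\quad\text{locally uniformly and in }L^2 .
\end{equation}
Indeed, local uniform convergence follows from $b_n\to b$ in $L^1$, and the $L^2$ norms converge by Parseval's identity. By \eqref{eq:kernel} and the bounds on the correlation functions, for each $R$,
\[
\lim_{R'\to\infty}\limsup_n\ \EE\sum_{y\in\Pi_n^0,\,\|y\|\le R}\ \sum_{x\in\Pi_n,\,\|x\|>R'}|k_n(x-y)|^2=0 .
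\]
Given $\epsilon>0$, use (i) to choose a finitely supported $z$ on $\Pi^0$ with $\|(\lambda\I+\K)z-\delta_0\|\le\epsilon$. The last two displays show that $\K_nz\to\K z$ in probability, where $\K_n$ is the matrix of $k_n$ on $\Pi_n^0$. So both $\alpha_n$ and $\alpha$ lie within $(\epsilon+o_{\mathbb P}(1))/\lambda$ of $z$. Their norms are at most $1/\lambda$, and the claim follows.

(iii) Take $\Pi_n$ Poisson of intensity $\mu_n$, on $\RR^p$ or on the centered cube of side $\ell_n$. Realize all processes inside one of intensity $\bar\mu$. For $\varphi\in L^2$,
\[
\Big|\EE\sum_{x\ne0}\alpha(x)\varphi(x)\Big|^2\le\bar\mu\,\|\varphi\|_2^2\,\EE\|\alpha\|^2 .
\]
So the mean of $\sum_{x\ne0}\alpha(x)\delta_x$ has a density $\gamma\in L^2$, and $G=\mu(\EE q+\hat\gamma)$. The same inequality for $\alpha_n-\alpha$, with (ii), shows that $\gamma_n\to\gamma$ in $L^2$. This settles the nonperiodic case.

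In the periodic case, the Mecke formula gives $g_m=\mu_n(\EE\alpha_n(0)+\hat\gamma_n(m/\ell_n))$. The map $\gamma\mapsto\widehat{\gamma1_{\Lambda_n}}(\lfloor\ell_n\,\cdot\,\rfloor/\ell_n)$ is a contraction of $L^2$. It converges to the Fourier transform on $C_c^\infty$, hence strongly. This proves (iii).

The final assertions follow by letting $\ell\to\infty$ in Lemma~\ref{lem:torus}, using $0\le g_m\le\mu/\lambda$ and $1/q^\ell\le\lambda+\|b\|_1$.
\end{proof}

\begin{Lemma}[The fixed point]\label{lem:fp}
Let $\rho,\eta,s\ge0$ be bounded and integrable. Then \eqref{eq:fps} has an a.e.\ unique solution with $0\le a\le\rho/\lambda$ and $0\le b\le\eta/2$, and alternating iteration converges to it geometrically. The function $b$ is nondecreasing in $\lambda$.

Suppose that $(\rho_h,\eta_h,s_h)\to(\rho,\eta,s)$ a.e., dominated by a bounded integrable function. Then, along a subsequence, $b_h(u,\cdot)\to b(u,\cdot)$ in $L^1\cap L^2$ for a.e.\ $u$.
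\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:local}(iii), both equations define jointly measurable functions. By \eqref{eq:bounds}, the composite map $b\mapsto a\mapsto b$ takes values in the set
\[
\frac{\eta}{2+\|\rho\|_1/\lambda}\le b\le\frac\eta2 .
\]
This set is complete and bounded for the metric $\|\log(b/b')\|_\infty$, taken on $\{\eta>0\}$. On $\{\rho>0\}$, the first equation reads $1/a=s+1/\Psi_{\rho(u),\lambda}[b+s]$. Adding $s$ does not increase logarithmic distances. So each half-step is a strict contraction, by Lemma~\ref{lem:torus}(iii) in its infinite-volume form. Banach's theorem gives existence, uniqueness and the rate.

Each half-step reverses order, and $a$ is nonincreasing in $\lambda$ for fixed $b$. Hence all iterates started from $b=\eta/2$ are nondecreasing in $\lambda$, and so is their limit.

For the last claim, start every iteration from $\eta_h/2$. Suppose that some iterate converges locally in measure as $h\to\infty$. By domination, along subsequences, almost all of its sections converge in $L^1\cap L^2$. Lemma~\ref{lem:local}(iii) then shows that the next half-step converges locally in measure too. By induction, all iterates converge. The contraction rate and the diameter above are uniform in $h$, so the fixed points converge locally in measure. Domination gives the convergence of their sections along a subsequence.
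\end{proof}

\end{document}
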